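\documentclass[aps,pre,amsmath,amsfonts,nofootinbib]{revtex4}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathcal R}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\EE}{\mathcal E}

\begin{document}

\title{Equilibrium dynamical mean-field equations and spontaneous stochasticity\\ for the hard-core perceptron billiard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With hard constraints and no thermal bath, the spherical random perceptron is a billiard: a particle on the unit sphere of $\mathbb R^N$ bounces elastically off $M\sim\alpha N$ random obstacles. We study it in the annealed equilibrium ensemble, where Gaussian constraints are conditioned to be satisfied by the starting point. For every density, margin and finite time horizon, we prove that this deterministic dynamics converges as $N\to\infty$ to the unique solution of a dynamical mean-field equation. This is a reflected Langevin equation whose memory kernel accounts for all recollisions. We also prove that the limit is spontaneously stochastic. If two initial velocities differ by a small random vector of norm $\epsilon$, then as $N\to\infty$ the trajectories are at distance at least $ct^3$ at each small time $t$, with $c$ independent of $\epsilon$. This holds even at zero margin, where the finite billiard has no positive Lyapunov exponent. The proof replaces the perturbative cavity argument by a linear response in law, and finds the randomness it needs among the obstacles themselves.
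\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In high dimension, the dynamics of a dense liquid is expected to reduce to a one-dimensional stochastic process with a self-consistent memory kernel~\cite{MKZ,AMZ,RLG}. The spherical perceptron~\cite{FP} is the simplest model with this structure. Agoritsas, Biroli, Urbani and Zamponi~\cite{ABUZ} obtained its dynamical mean-field equations (DMFE) by a cavity argument, in which the effect of one constraint on the trajectory is expanded to first order. They closed by proposing to apply the method to molecular dynamics, where only the initial condition is random. The basic example of molecular dynamics is a system of hard cores. Manacorda, Schehr and Zamponi~\cite{MSZ} reached this case for spheres as a formal limit of stiff potentials, conjecturing that the kernel splits into a delta peak and a regular part.

Two bodies of rigorous work come close to this problem. Mean-field equations have been proved for spin glasses~\cite{BG,BDG,DS,FMWW} and for gradient methods in perceptron-type models~\cite{CCM,GTMKZ}, with regular forces. Kinetic equations have been proved for hard cores~\cite{Ga,Sp,BBS,LT,DHM}, in dilute limits where recollisions disappear from the limiting equation. To our knowledge, no DMFE has been proved for deterministic hard-core dynamics. Here the force is singular, there is no bath, and recollisions survive in the limit.

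In this work we prove the DMFE for the hard perceptron, started in its annealed equilibrium ensemble, at every density and margin and on every finite time interval (Theorem~\ref{th1}). The kernel has the form conjectured in Ref.~\cite{MSZ}. We also show that two trajectories of this ensemble separate by at least $ct^3$ at small times, however small their initial difference, provided $N\to\infty$ is taken first (Theorem~\ref{th2}). In turbulence such behaviour is called spontaneous stochasticity~\cite{BGK}. It means that the flow has no modulus of continuity uniform in $N$, so the stability estimates behind most derivations of DMFE fail for this model.

We therefore compare laws instead of trajectories. We first stir the velocity by a slowly diverging number of random reflections, and then show that these can be produced by rare obstacles of the deterministic system. Adding a weak conservative noise to a Hamiltonian system is an idea of Olla, Varadhan and Yau~\cite{OVY}, in whose work the noise is not removed. Creating obstacles along a Markovian path is familiar from the dilute Lorentz gas~\cite{Ga,LT}, and hiding a planted structure from constraint satisfaction~\cite{KZ}.

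The model and the results are given in Sec.~\ref{sec-model}. We prove uniqueness for the DMFE in Sec.~\ref{sec-eff} and derive them for the stirred billiard in Sec.~\ref{sec-cavity}. The separation of two copies is studied in Sec.~\ref{sec-two}. The stirring is removed in Sec.~\ref{sec-remove}, which completes both proofs.

\section{The hard perceptron and its molecular dynamics}
\label{sec-model}

\subsection{Definition of the model}

Fix $\alpha>0$ and $w\in\mathbb R$, and let $M/N\to\alpha$. We rescale the variables of Ref.~\cite{ABUZ} as $x={\bf X}/\sqrt N$ and $g_\mu=\sqrt N\,{\bf F}^\mu$. The particle lives on the unit sphere of $\mathbb R^N$, subject to
\[
r_\mu=g_\mu\cdot x\ge w,\qquad \mu=1,\dots,M .
\]
It follows great circles with velocity $v=\dot x$, $|v|=1$. Let $S_yu=u-2(u\cdot y)y/|y|^2$. When $r_\mu$ reaches $w$, the velocity jumps to $S_{g_\mu-wx}v$, which reverses $\dot r_\mu$. We call $k=2|\dot r_\mu|$ the impulse of the collision, and $K_\mu(t)$ the total impulse of constraint $\mu$ up to time $t$. Taking velocities right-continuous,
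\begin{equation}\label{eom}
dv=-x\,dt+\sum_\mu\frac{g_\mu-wx}{N_\mu}\,dK_\mu,\qquad N_\mu=|g_\mu|^2-w^2 .
\end{equation}

Initially, $x(0)$ is uniform and $v(0)$ is a uniform unit tangent vector. The $g_\mu$ are then independent, with the law $\nu$ of a standard Gaussian vector conditioned on $g\cdot x(0)\ge w$. This is the usual ensemble of the random Lorentz gas, also called annealed or planted. Given the constraints, $(x,v)$ has the Liouville distribution. Hence the flow is almost surely well defined and the process is stationary~\cite{CFS}.

Let $\varphi$ be the standard normal density, and set
\[
\rho=\frac{\varphi(w)}{\int_w^\infty\varphi},\qquad \gamma=\frac{4\alpha\rho}{\sqrt{2\pi}} .
\]
We use the flux formula of billiards in the following form. At a collision with $\mu$, write $g_\mu=wx+\xi$. The states just after $(+)$ and just before $(-)$ these collisions have intensity
\begin{equation}\label{flux}
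\rho\,(\xi\cdot v)_\pm\,dt
\end{equation}
with respect to the equilibrium law of the system without $\mu$, together with an independent standard Gaussian $\xi\in x^\perp$. In particular $\E K_\mu(t)=\rho t$.

\subsection{Summary: the effective process and the main results}

The effective process for the reduced gap is
\begin{equation}\label{gle}
\ddot r(t)+\gamma\dot r(t)+r(t)+\int_0^t m(t-s)\dot r(s)\,ds=\zeta(t)+\dot K(t),\qquad r(t)\ge w .
\end{equation}
Here $K$ is a sum of jumps $2|\dot r(t_j^-)|$ at the times $t_j$ when $r$ reaches $w$. The variables $r(0)$ and $\dot r(0)$ are independent standard Gaussians, the first conditioned to exceed $w$. The noise $\zeta$ is an independent centred Gaussian process, and the self-consistency condition is
\begin{equation}\label{sc}
\E\,\zeta(t)\zeta(s)=2\gamma\,\delta(t-s)+m(t-s)=\alpha\,\E\,\dot K(t)\dot K(s).
\end{equation}
A \emph{solution of the DMFE} is an even, locally bounded $m$ for which such a process exists, with finitely many collisions in bounded intervals. Its correlation function is the even function defined for $t\ge0$ by
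\[
\ddot C(t)+\gamma\dot C(t)+C(t)+\int_0^t m(t-s)\dot C(s)\,ds=0,\qquad C(0)=1,\quad \dot C(0)=0 .
\]
We give paths $(r,K)$ on $[0,T]$ the topology of uniform convergence of $r$ and weak convergence of $dK$.

\begin{theorem}\label{th1}
For every $\alpha>0$ and $w\in\mathbb R$, the DMFE have exactly one solution, up to null sets. For the billiard in the ensemble above and every $T<\infty$,
\[
\sup_{s,t\le T}\Big(|x(t)\cdot x(s)-C(t-s)|+|v(t)\cdot v(s)+\ddot C(t-s)|\Big)\to0,\qquad
\frac1M\sum_\mu\delta_{(r_\mu,K_\mu)}\to{\rm Law}(r,K),
\]
in probability as $N\to\infty$.
\end{theorem}

Eq.~\eqref{gle} is the equilibrium equation of Ref.~\cite{ABUZ} with unit mass and temperature, no bath, and the force $\dot K$. In the annealed ensemble there is no separate static field, and the kernel is the full force correlation. Replacing $\alpha\rho$ by $\widehat\varphi/2$ turns $\gamma$ into the friction $\zeta_0$ of Ref.~\cite{MSZ}. The function $m$ comes from pairs of distinct collisions with one obstacle. It is not zero, because $\E K(T)^2\ge\rho^2T^2$.

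Next consider two copies $x^1,x^2$ with the same constraints and starting point. Choose $v^2(0)$ uniformly among the unit tangent vectors at distance $\epsilon$ from $v^1(0)$.

\begin{theorem}\label{th2}
There are $c_0,t_0,\epsilon_0>0$, depending only on $\alpha$ and $w$, such that for all $0<\epsilon\le\epsilon_0$ and $0<t\le t_0$,
\[
\lim_{N\to\infty}\PP\big(|x^1(t)-x^2(t)|\ge c_0t^3\big)=1 .
\]
\end{theorem}

For $w=0$ each collision acts on $(x,v)$ as a fixed linear isometry. At fixed $N$ the distance is then $\epsilon|\sin t|$, with probability tending to one as $\epsilon\to0$. So the limits $N\to\infty$ and $\epsilon\to0$ do not commute.

Below, $\lesssim$ hides constants independent of $N$ and $\epsilon$.

\section{Analysis of the dynamical mean-field equations}
\label{sec-eff}

We do not know in advance that a limit of the billiard is time-translation invariant, or that its kernel is a function. We therefore describe the effective process geometrically (Secs.~\ref{sec-recoil} and~\ref{sec-curves}), and prove regularity and uniqueness in this larger class (Secs.~\ref{sec-reg} and~\ref{sec-uniq}).

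\subsection{The recoil process}
\label{sec-recoil}

A \emph{curve} is a $C^1$ map $x$ from $[0,T]$ to a real Hilbert space, with $|x|=|v|=1$ and $v=\dot x$ H\"older continuous. Put
\[
C(t,s)=x(t)\cdot x(s),\qquad R(t,s)=x(t)\cdot v(s),\qquad D(t,s)=v(t)\cdot v(s).
\]
Let $y\mapsto g\cdot y$ be the standard Gaussian (isonormal) field. Then $Y(t)=g\cdot x(t)$ has $C^1$ paths, and $\sup|\dot Y|$ has all moments.

In the \emph{recoil process} the curve is fixed and the obstacle moves. Start from $g_0=g$ conditioned on $Y(0)\ge w$. Whenever $r(t)=g_t\cdot x(t)$ reaches $w$, replace $g_t$ by $S_{v(t)}g_t$. With impulses $k_j$ at times $t_j$, this gives
\begin{equation}\label{recoil}
g_t=g+\int_0^tv\,dK,\qquad r=Y+\RR K,\qquad \RR K(t)=\int_0^tR(t,s)\,dK(s).
\end{equation}

\begin{lemma}\label{l-palm}
Almost surely there are finitely many collisions, none tangential. The field $g_t$ is standard Gaussian conditioned on $g_t\cdot x(t)\ge w$. For $F\ge0$,
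\begin{equation}\label{palm}
\E\sum_jF(t_j,g_{t_j^\pm})=\rho\int_0^T\!dt\int_0^\infty\! dp\,p\,\varphi(p)\,\E F\big(t,\,wx(t)\pm pv(t)+\xi_t\big),
\end{equation}
where $\xi_t$ is the standard Gaussian field on $\{x(t),v(t)\}^\perp$. Moreover, for every $s$,
\begin{equation}\label{Kbound}
K(T)\lesssim\sup_{u\le T}|g_s\cdot v(u)| .
\end{equation}
\end{lemma}

\begin{proof}
Divide the unconditioned Gaussian measure by $\int_w^\infty\varphi$. By Bulinskaya's lemma and Rice's formula~\cite{AW}, $Y$ is never tangent to the level $w$, and the right side of Eq.~\eqref{palm} is the mean sum of $F(t,g)$ over its up- or down-crossings.

Consider the pairs $(g,I)$, where $I$ is a component of $\{t:Y(t)>w\}$. With counting measure in $I$, they form a finite measure space. If $I$ ends at $t<T$, send $(g,I)$ to $S_{v(t)}g$ with the component starting at $t$. By Rice's formula, this is a measure-preserving bijection from the pairs with $T\notin I$ onto those with $0\notin I$. Time increases strictly along orbits, so by Poincar\'e recurrence almost every orbit is finite in both directions. The orbits starting from $0\in I$ thus cover almost every pair exactly once. This proves Eq.~\eqref{palm} and gives the law of $g_T$, hence of any $g_t$.

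Let $B$ be the supremum in Eq.~\eqref{Kbound}, and take an interval starting at $s$ on which $D\ge1/2$. At a collision in this interval,
\[
0>\dot r(t_j^-)\ge-B+\tfrac12\big(K(t_j^-)-K(s)\big).
\]
So the total impulse in the interval is at most $4B$, and the supremum at its end is at most $5B$. Iterate a bounded number of times, forwards and backwards.
\end{proof}

In particular, restricting the recoil process to a subinterval, or reversing time, gives the recoil process of the restricted or reversed curve.

Let $\PP_s$ be the law with a collision at $s$ and $g_{s^+}=wx(s)+pv(s)+\xi_s$, where $p>0$ has density $2p^2\varphi(p)$. It is defined for almost every $s$. Set
\[
m(s,dt)=\alpha\rho\,\E_s[dK(t);\,t\ne s].
\]
By Eq.~\eqref{Kbound}, its total mass is bounded in $s$. Writing $K(f)=\int f\,dK$, Eq.~\eqref{palm} gives $\alpha\E K(f)^2=\langle f,\MM f\rangle$ with $\MM=2\gamma+m$. By Schur's test, $\MM$ is a bounded symmetric operator on $L^2[0,T]$.

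\subsection{Self-consistent curves}
\label{sec-curves}

Take one curve, or two curves with the same starting point, and drive their recoil processes by the same $g$. We call them \emph{self-consistent} if, for all indices $a,a'$ and all $t,s$,
\begin{equation}\label{closure}
\Big(v^a(t)-v^a(0)+\int_0^tx^a\Big)\cdot x^{a'}(s)=\alpha\,\E\int_0^t\big[r^{a'}(s)-w\,x^a(u)\cdot x^{a'}(s)\big]dK^a(u).
\end{equation}
This is the form that Eq.~\eqref{eom} will take in the limit. For one curve, the property is preserved by restriction and time reversal. For each curve define
\[
\LL y(t)=\dot y(t)-\dot y(0)+\int_0^t\Big[y(u)+\gamma\dot y(u)+\int_0^um(u,ds)\,\dot y(s)\Big]du,\qquad z=\LL x .
\]
By Gronwall's lemma, $y$ is determined by $y(0)$, $\dot y(0)$ and $\LL y$.

\begin{lemma}\label{l-gle}
For self-consistent curves, the $z^a(t)$ are orthogonal to $x(0)$ and to the $v^{a'}(0)$, and
\begin{equation}\label{isom}
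z^a(t)\cdot z^{a'}(s)=\alpha\,\E K^a(t)K^{a'}(s).
\end{equation}
For each curve, with $Z=g\cdot z$,
\begin{equation}\label{repr}
\LL r=Z+K,\qquad x(t)=C(t,0)x(0)+R(t,0)v(0)+\int_0^tR(t,u)\,dz(u).
\end{equation}
\end{lemma}

\begin{proof}
At the $j$-th collision, $g=g_{t_j^-}-\sum_{i<j}k_iv(t_i)$. So Eq.~\eqref{palm} gives, for every vector $y$,
\[
\alpha\,\E\int_0^t(g-wx(u))\cdot y\,dK(u)=-\int_0^t\Big[\gamma v(u)+\int_0^um(u,ds)v(s)\Big]\cdot y\,du .
\]
By Eq.~\eqref{recoil}, Eq.~\eqref{closure} is therefore equivalent to
\begin{equation}\label{star}
z^a(t)\cdot x^{a'}(s)=\alpha\,\E\big[K^a(t)\,\RR^{a'}K^{a'}(s)\big].
\end{equation}
This identity and its derivative at $s=0$ give the orthogonality.

Take $a=a'$ and differentiate in $s$. For $t>s$ we get
\[
(z(t)-z(s))\cdot v(s)=\int_s^tdu\int_0^sm(u,du')D(u',s).
\]
After inserting the definition of $z$, this says that $\LL$ maps ${\bf 1}_{t\ge s}R(t,s)$ to ${\bf 1}_{t\ge s}$. Hence $\LL\RR K=K$, and so $\LL r=Z+K$. Applying $\LL^{a'}$ to Eq.~\eqref{star} in the variable $s$ gives Eq.~\eqref{isom}.

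Finally, both sides of the formula for $x(t)$ lie in the closed span of $x(0)$, $v(0)$ and the $z(u)$. By Eqs.~\eqref{isom} and \eqref{star}, they have the same scalar products with these vectors.
\end{proof}

Since $\MM$ is bounded and $v-z$ is Lipschitz, $v$ is H\"older continuous with exponent $1/2$.

\subsection{Regularity of the memory kernel}
\label{sec-reg}

\begin{lemma}\label{l-nondeg}
A self-consistent curve is injective, and $\MM\ge c$ for some $c>0$.
\end{lemma}

\begin{proof}
We first find a frozen direction. The linear form $\int f\,dz\mapsto\int f\,dt=\E K(f)/\rho$ is bounded, by Eq.~\eqref{isom}. Represent it by $e$ in the closed span of the $z(t)$, and set $b=x(0)+e$. Then $\LL(b\cdot x)(t)=t=\LL1(t)$, with the same initial data. So $b\cdot x(t)=1$ for all $t$.

Keeping only paths with a single collision,
\begin{equation}\label{single}
\langle f,\MM f\rangle\ge\alpha\rho\int f(t)^2\,\E_t[2p;\ \text{no other collision}]\,dt .
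\end{equation}
There is no other collision if
\[
p\,{\rm sgn}(s-t)R(s,t)+\xi_t\cdot x(s)-w(1-C(s,t))>0\qquad\text{for all }s\ne t .
\]
Near $t$, this function is $p|s-t|+o(|s-t|)$. The vector $b-x(t)$ is orthogonal to $x(t)$ and $v(t)$, and shifting $\xi_t$ by $\Lambda(b-x(t))$ adds $\Lambda(1-C(s,t))$ to the function.

Suppose $x(s)\ne x(t)$ for all $s\ne t$. For large $\Lambda$ and $p\in[1,2]$, the shifted function is then positive with probability at least $1/2$. By the Cameron--Martin formula, the expectation in Eq.~\eqref{single} is positive. If the curve is injective, compactness makes these bounds uniform in $t$, and $\MM\ge c$.

A curve is injective on short intervals. If it were not injective, there would be a shortest interval whose endpoints have the same image. Restrict to it and call it $[0,T]$. The expectation in Eq.~\eqref{single} is then positive for $0<t<T$. But $x(T)=x(0)$ forces $\int_0^TR(T,u)dz(u)=0$ in Eq.~\eqref{repr}. Thus $R(T,\cdot)=0$, which contradicts $R(T,u)\sim T-u$ as $u\to T$.
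\end{proof}

\begin{lemma}\label{l-dens}
For a self-consistent curve there is $A\in L^1[0,T]$ such that, for almost every $s$ and all $f$ supported in $(s,T]$,
\begin{equation}\label{dens}
\E_sK(|f|)\le A(s)\|f\|_1,\qquad \E_sK(f)^2\le A(s)\|f\|_2^2 .
\end{equation}
Moreover $m$ has a density in $L^2([0,T]^2)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l-gle} on $[s,T]$. Under $\PP_s$, the noise $\dot Z$ has covariance $\MM$ and is independent of $p$. By Lemma~\ref{l-nondeg} we may write $Z=\sqrt c\,W+Z_*$, where $W$ is a Brownian motion independent of $Z_*$. Let $\mathcal F_t$ be generated by $p$, all of $Z_*$, and $W$ up to time $t$.

Let $s=t_0<t_1<\cdots$ be the collisions, with speeds $p_j$, and put $K_j=k_1+\dots+k_j$. The time $t_{j+1}$ is a down-crossing of $r_j(t)=g_{t_j^+}\cdot x(t)$. With $\bar r=\E[r_j|\mathcal F_{t_j}]$,
\[
r_j(t)=\bar r(t)+\sqrt c\int_{t_j}^tR(t,u)\,dW(u).
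\]
Put $\tau=t-t_j$. The last term has variance of order $\tau^3$, and its derivative has variance $O(\tau)$.

Let $B$ be one plus the $2/5$-H\"older seminorm of $\dot{\bar r}$, and let $y=|\bar r(t)-w|\tau^{-3/2}$. Since $\bar r(t_j)=w$ and $\dot{\bar r}(t_j)=p_j$, the mean value theorem gives
\[
p_j+|\dot{\bar r}(t)|\lesssim(y+B)\tau^{2/5}.
\]
Given $\mathcal F_{t_j}$ and $r_j(t)=w$, the mean and standard deviation of $\dot r_j(t)$ obey the same bound. By Rice's formula, the conditional intensity of down-crossings at $t$, weighted by $k(1+K_j+k)^2$, is at most a constant times
\[
(1+K_j)^2(y+B)^4\,\tau^{4/5-3/2}e^{-c'y^2}\lesssim(1+K_j)^2B^6p_j^{-7/4}.
\]
The right side does not depend on $t$.

Let $\|g\|$ be the $C^{2/5}[0,T]$ norm of $g\cdot v(\cdot)$. It has all moments, since $v$ is $1/2$-H\"older. Using Jensen's inequality for $B$, we obtain for $f\ge0$
\[
\E_s\sum_{j\ge1}f(t_j)k_j(1+K_j)^2\le A(s)\int f,\qquad
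A(s)={\rm const}\cdot\E_s\sum_{j\ge0}(1+K(T))^2(1+\|g_{t_j^+}\|)^6p_j^{-7/4}.
\]
By Eqs.~\eqref{palm} and \eqref{Kbound},
\[
\int A\lesssim\E\sum_j(1+\|g_{t_j^+}\|)^9p_j^{-7/4}\lesssim\int_0^\infty(1+p)^9p^{-3/4}\varphi(p)\,dp<\infty .
\]
Both bounds in Eq.~\eqref{dens} follow, the second by Cauchy--Schwarz and $\sum_{j\ge1}k_j(1+K_j)^{-2}\le1$.

For $s<t$, the density of $m$ is thus at most $\alpha\rho A(s)$. By time reversal it is also at most an integrable function of $t$. Its square is therefore integrable.
\end{proof}

\subsection{Uniqueness}
\label{sec-uniq}

\begin{proposition}\label{p-uniq}
All self-consistent curves on $[0,T]$ have the same kernels $m$ and $C$.
\end{proposition}

\begin{proof}
Take two of them, with kernels $m,m'$, and put $\Delta(s)=\|m-m'\|^2_{L^2([s,T]^2)}$. On $[s,T]$, the reflected equation $\LL r=Z+K$ determines $(r,K)$ as a measurable function $\mathcal S_m(p,Z)$. The second process is
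\[
\mathcal S_{m'}(p,Z')=\mathcal S_m\Big(p,\,Z'+\int_s^\cdot\beta\Big),\qquad\beta(t)=\int_s^t(m-m')(t,u)\,\dot r'(u)\,du .
\]

Both covariance operators are bounded below. The Feldman--H\'ajek formula for Gaussian measures~\cite{Bo} thus bounds the relative entropy between $Z$ and $Z'$ by $O(\Delta(s))$. Next write $Z'=\sqrt c\,W+Z_*$. The drift $\beta$ is adapted, so adding it costs a relative entropy at most $\E'_s\int\beta^2/2c$~\cite{Le}. This is $O(\Delta(s))$ by Eq.~\eqref{Kbound}. The Hellinger distance between the laws of $(r,K)$ on $[s,T]$ under $\PP_s$ and $\PP'_s$ is therefore $O(\Delta(s)^{1/2})$.

By Cauchy--Schwarz and Lemma~\ref{l-dens},
\[
\Big|\int_s^Tf(t)(m-m')(s,t)\,dt\Big|=\alpha\rho\,|(\E_s-\E_s')K(f)|\lesssim\big[\Delta(s)(A+A')(s)\big]^{1/2}\|f\|_2 .
\]
Taking the supremum over $f$ gives $-d\Delta/ds\lesssim(A+A')\Delta$. Since $\Delta(T)=0$, Gronwall's lemma gives $m=m'$. Then $C$ is determined by $\LL x=z$ and Lemma~\ref{l-gle}.
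\end{proof}

Sec.~\ref{sec-cavity} will produce a self-consistent curve for every $T$. Comparing its restrictions to intervals of equal length shows that its kernels depend only on $t-s$. Eq.~\eqref{dens} then makes $m$ locally bounded, and by Lemma~\ref{l-gle} it solves the DMFE.

Conversely, let $m$ solve the DMFE. Let $Y$ solve Eq.~\eqref{gle} with $K=0$ and unconditioned initial data. By the fluctuation-dissipation theorem~\cite{Ku}, $Y$ has covariance $C(t-s)$ and the equation has Green function $-\dot C$. So $x(t)=Y(t)\in L^2$ is a curve whose recoil process is Eq.~\eqref{gle}. Eq.~\eqref{sc} gives Eq.~\eqref{star}, so this curve is self-consistent. This proves the uniqueness claim of Theorem~\ref{th1}.

\section{Derivation through the cavity method for a weakly stirred billiard}
\label{sec-cavity}

The argument has four steps.
\begin{enumerate}
\item Add a few random reflections to the dynamics, preserving equilibrium (Sec.~\ref{sec-stir}).
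\item Show that, for observables depending weakly enough on the velocity, reflecting the particle is equivalent to reflecting the obstacle (Sec.~\ref{sec-lin}).
\item Apply this to conditional expectations of the future, and remove the collisions of a tagged constraint one by one (Sec.~\ref{sec-field}).
\item Close the equations with Eq.~\eqref{eom} (Sec.~\ref{sec-limit}).
\end{enumerate}

\subsection{The stirred billiard}
\label{sec-stir}

At the times of a Poisson process of rate $\lambda$, replace $v$ by $S_\xi\Theta v$, where $\xi$ is a fresh standard Gaussian in $x^\perp$. Two copies are stirred independently.

The map $\Theta$ is a small shift whose purpose will appear in Sec.~\ref{sec-remove}. Let $b$ be the average of the first $\lfloor N/\lambda\rfloor$ vectors $g_\mu$, and $b_\perp$ its projection on $x^\perp$. On the unit sphere of $x^\perp$, let $\psi$ be the latitude for the pole $b_\perp/|b_\perp|$, and $F$ its distribution function. Then $\Theta$ moves $v$ along its meridian so that $F(\psi)$ increases by $\Lambda/\sqrt N$ modulo one.

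This map preserves the uniform measure. Its mean upward and downward displacements are therefore equal, which gives $\E|\Theta v-v|\le2\pi\Lambda/\sqrt N$. Stationarity and Eq.~\eqref{flux} still hold, and Eq.~\eqref{eom} acquires the stirring jumps. We assume $2/\alpha\le\lambda\le\log N$ and $0\le\Lambda\le\log N$. Constants in this section do not depend on $\lambda$ or $\Lambda$.

\begin{lemma}\label{l-reg}
There is $\delta_0>0$ such that for each $\delta\in[1/N,\delta_0]$, with probability $1-O(N^{-1/4})$,
\[
\sup_{t\le\delta}|v(t)-v(0)|\lesssim\delta^{1/12},\qquad\sum_\mu K_\mu(\delta)^2\lesssim N .
\]
\end{lemma}

\begin{proof}
The following hold with the stated probability, by Gaussian matrix bounds~\cite{BDDW} and the inequalities of Chebyshev and Markov.
\begin{itemize}
\item The matrix of the $g_\mu$ has norm $O(\sqrt N)$, and $N/2\le N_\mu\le2N$.
\item For a constant $c>0$, $|\sum\beta_\mu g_\mu|\ge\frac12\sqrt N|\beta|$ whenever $\beta$ has at most $cN$ nonzero entries.
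\item $\sum\dot r_\mu(0)^4\lesssim N$, and $O(N\delta^{2/3})$ constraints have $r_\mu(0)\le w+\delta^{2/3}$.
\item The stirring jumps in $[0,\delta]$ have total length at most $\delta^{1/6}$.
\end{itemize}
The first item gives $\sum_\mu\sup_{t\le\delta}|r_\mu(t)-r_\mu(0)|^2\lesssim N\delta^2$. So the set $I$ of constraints hit before $\delta$ has size $O(N\delta^{2/3})$.

Put $\beta_\mu=K_\mu(\delta)/N_\mu$. Integrating Eq.~\eqref{eom} gives $\frac12\sqrt N|\beta|\le4+|w|\,|I|^{1/2}|\beta|$. Hence $|\beta|\lesssim N^{-1/2}$ if $\delta_0$ is small. Taking the scalar product of Eq.~\eqref{eom} with $v(0)$, and using Cauchy--Schwarz twice,
\[
1-v(t)\cdot v(0)\le\delta+\delta^{1/6}+\sum_{\mu\in I}(|\dot r_\mu(0)|+|w|)\beta_\mu\lesssim\delta^{1/6}. \qedhere
\]
\end{proof}

It follows that $\E|v(u)-v(0)|\lesssim u^{1/24}$ for all $u$. For $N^{-2}\le u\le N^{-1}$ use $\delta=1/N$, and for $u\le N^{-2}$ note that any jump has probability $O(Nu)$. Now let $\xi$ be a standard Gaussian in $x(t)^\perp$, independent of the trajectory after $t$ given $x(t)$. Then
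\begin{equation}\label{V}
\E\sup_{0<u\le\delta}\Big|\frac{\xi\cdot x(t+u)}u-\xi\cdot v(t)\Big|\le\int_0^\delta\E|v(t+u)-v(t)|\frac{du}u\lesssim\delta^{1/24}.
\end{equation}
The same holds backwards in time if $\xi$ is independent of the past.

\subsection{Linear response in law}
\label{sec-lin}

Let $d=N-1$, let $v$ be uniform on the unit sphere of $\mathbb R^d$, and let $\xi\in\mathbb R^d$ be an independent standard Gaussian. Put $Qf(v)=\E_\xi f(S_\xi v)$.

The angle $\theta$ between $v$ and $S_\xi v$ has density proportional to $\cos^{d-2}(\theta/2)$. So $Q$ has the Newtonian kernel $|v-v'|^{2-d}$, whose eigenvalue on spherical harmonics of degree $\ell$ is $(d-2)/(d-2+2\ell)$. Define $\EE(f)=\langle f,(1-Q)f\rangle$, also for $f$ with values in a Hilbert space. Gradients are measured in Hilbert--Schmidt norm.

\begin{lemma}\label{l-kick}
Let $U(v,\xi)$ be Hilbert-valued, measurable in $v$ and $C^1$ in $\xi$, with $|U|,|\nabla_\xi U|\le B$. Put
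\[
\mathcal D=\E_\xi\big[\EE(U)+\EE(\nabla_\xi U)\big],\qquad v'=S_\xi v,\qquad \xi'=S_{v'}\xi .
\]
Then, with an absolute constant for large $d$,
\[
\E|U(v',\xi')-U(v,\xi)|\lesssim\sqrt{\mathcal D}+B/\sqrt d .
\]
\end{lemma}

\begin{proof}
Write $v=V/|V|$ with $V$ standard Gaussian. A harmonic $f$ of degree $\ell$ has $\|\nabla_Vf\|^2=\frac{\ell(\ell+d-2)}{d-2}\|f\|^2$ in Gaussian $L^2$. The eigenvalues of $Q$ then give, for every $f$,
\[
\|f-Qf\|^2\le\EE(f),\qquad\|\nabla_VQf\|^2\le d\,\EE(f).
\]
The pair $(v',\xi')$ has the law of $(v,\xi)$. At a cost $2\sqrt{\mathcal D}$ we may thus replace $U$ by $\tilde U=QU$, which is continuous, and $B$-Lipschitz in $\xi$.

The rotations $V_\theta=V\cos\theta+\xi\sin\theta$, $\xi_\theta=\xi\cos\theta-V\sin\theta$ preserve the Gaussian measure. Their generator is
\[
L=\xi\cdot\nabla_V-V\cdot\nabla_\xi=(\xi-\nabla_\xi)\cdot\nabla_V-(V-\nabla_V)\cdot\nabla_\xi .
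\]
The Gaussian divergence satisfies $\|(\xi-\nabla_\xi)\cdot G\|^2\le\|G\|^2+\|\nabla_\xi G\|^2$~\cite{Nu}. Applying this to both terms gives $\|L\tilde U\|\lesssim\sqrt{d\mathcal D}+B$.

Let $p=\xi\cdot v$ and $\theta_*=-\arctan(2p|V|/|\xi|^2)$. Then $V_{\theta_*}$ is a positive multiple of $v'$, while
\[
\xi_{\theta_*}=\cos\theta_*\Big(\xi+2p\frac{|V|^2}{|\xi|^2}v\Big),\qquad \xi'=\xi+2pv-\frac{4p^2}{|\xi|^2}\xi .
\]
Hence $\E\theta_*^4\lesssim d^{-2}$ and $\E|\xi_{\theta_*}-\xi'|\lesssim d^{-1/2}$. Replacing $\xi'$ by $\xi_{\theta_*}$ costs $O(B/\sqrt d)$. Finally, integrating along the rotation,
\[
\E|\tilde U(V_{\theta_*},\xi_{\theta_*})-\tilde U(V,\xi)|\le\|L\tilde U\|\int\PP(|\theta_*|\ge|\theta|)^{1/2}d\theta\lesssim\frac{\|L\tilde U\|}{\sqrt d}. \qedhere
\]
\end{proof}

\subsection{The cavity field is Gaussian}
\label{sec-field}

For one or two copies, subtract from each gap its linear response to its own impulses:
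\[
Y^a_\mu(s)=r^a_\mu(s)-\int_0^sx^a(s)\cdot v^a(u)\,dK^a_\mu(u).
\]
Tag the constraints $M-1$ and $M$, which do not enter $b$. In the \emph{cavity system} the particle ignores them, so that $Y_\mu^a=g_\mu\cdot x^a$ for tagged $\mu$.

\begin{proposition}\label{p-cav}
Suppose $\lambda\to\infty$ with $N$, and fix finitely many times $s_l$. Let $\Psi$ be the exponential of $i$ times a fixed real linear combination of the tagged $Y^a_\mu(s_l)$ and of the $x^a(s_l)\cdot x^{a'}(s_{l'})$. Then $\E\Psi$ differs by $o(1)$ between the full and the cavity system.
\end{proposition}

\begin{proof}
We remove the tagged constraints from one copy at a time. The other copy is independent of the stirring of this one, so we may regard its whole trajectory as known at time zero.

\emph{Interpolation.} In system $j$, the first $j$ tagged collisions take place and later ones are ignored. We stop increasing $j$ once the accumulated tagged impulse exceeds $B_0$. By Markov's inequality this changes the final expectation by $O(1/B_0)$.

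Consider the $j$-th tagged collision, at time $t$ and state $(x,v)$, with $g_\mu=wx+\xi$. Let $y$ collect the future positions $x(s_l)$, $s_l>t$. In system $j-1$,
\[
\Psi=\chi\,e^{ih\cdot y}\,\Psi_t(y;g_{M-1},g_M).
\]
Here $\Psi_t$ collects the terms $g_{M-1}\cdot x(s_l)$, $g_M\cdot x(s_l)$ and $x(s_l)\cdot x(s_{l'})$ with future times only. The phase $\chi$ and the vector $h$ are known at time $t$, and $|h|$ is bounded in terms of $B_0$.

In system $j$ the future starts from $v'=S_\xi v$. The same formula holds, with $g_\mu$ replaced by $g_\mu-kv'=wx+\xi'$.

To separate $h$ from $y$, put ${\rm Exp}(y)=\bigoplus_ny^{\otimes n}/\sqrt{n!}$. Then $e^{ih\cdot y}$ is a linear form of ${\rm Exp}(y)$, of norm $e^{|h|^2/2}$. Let
\[
U_t(x,v;g_{M-1},g_M)=\E^{\rm cav}\big[{\rm Exp}(y)\,\Psi_t\ \big|\ x(t)=x,\ v(t)=v\big],
\]
the average being over the stirring at fixed constraints. This function and its first two derivatives in $g_\mu$ are bounded uniformly in $N$. By the strong Markov property, the sum over $j$ of the changes in $\E\Psi$ is at most a constant depending on $B_0$ times
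\begin{equation}\label{tel}
\E\sum_{\text{tagged collisions}}\big|U_t(x,v';wx+\xi')-U_t(x,v;wx+\xi)\big| .
\end{equation}
The sum is over collisions of the full system, and only the colliding constraint is displayed.

\emph{Dissipation.} Fix all constraints. Between consecutive times $s_l$, both $U_t$ and $\nabla_{g_\mu}U_t$ evolve backwards under the cavity semigroup on $L^2$ of the Liouville measure. Its generator is a skew-adjoint operator plus the bounded operator $f\mapsto\lambda((Qf)\circ\Theta-f)$. As $\Theta$ preserves the measure and $0\le Q\le1$,
\[
2\,{\rm Re}\langle f,f-(Qf)\circ\Theta\rangle\ge\|f\|^2-\|Qf\|^2\ge\EE(f),
\]
where $\EE$ is now also averaged over $x$. The energy identity gives
\begin{equation}\label{diss}
\int_0^T\big[\EE(U_t)+\EE(\nabla_{g_\mu}U_t)\big]dt\lesssim1/\lambda .
\end{equation}

\emph{Conclusion.} Let $\mathcal D(u)$ be the quantity $\mathcal D$ of Lemma~\ref{l-kick} for $U_t(x,v;ux+\xi)$, averaged over $t$, over the cavity equilibrium law, and over an unconditioned Gaussian for the other tagged constraint. Averaging Eq.~\eqref{diss} over a Gaussian $g_\mu$ gives $\int\mathcal D(u)\varphi(u)du\lesssim1/\lambda$. The function $\mathcal D(u)$ is Lipschitz uniformly in $N$, so $\mathcal D(w)\to0$.

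Now express Eq.~\eqref{tel} by the flux formula~\eqref{flux}. Dropping the conditioning on the other tagged constraint costs a constant factor. The weight $(\xi\cdot v)_-$ is removed by Cauchy--Schwarz, since $U_t$ is bounded. Lemma~\ref{l-kick} shows that Eq.~\eqref{tel} tends to zero. Let $B_0\to\infty$.
\end{proof}

\subsection{Identification of the limit}
\label{sec-limit}

Let $\Gamma_N$ be the family of scalar products among the $x^a(t)$ and $v^a(t)$, with the uniform topology. Let $\mathcal P_N$ be the empirical law of $(r^a_\mu,K^a_\mu)_a$.

\begin{proposition}\label{p-lim}
If $\lambda\to\infty$, every subsequence has a further subsequence along which $(\Gamma_N,\mathcal P_N)$ converges in law. Almost surely, the limit consists of the scalar products of self-consistent curves and the joint law of their recoil processes.
\end{proposition}

\begin{proof}
Lemma~\ref{l-reg}, applied on grids of fixed mesh, makes $\Gamma_N$ asymptotically equicontinuous and shows that its limits come from curves. The laws $\mathcal P_N$ are tight because $\E\dot r_\mu^2=1$ and $\E K_\mu(T)=\rho T$. Let $(\Gamma,\mathcal P)$ be a limit, possibly random.

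Let $\mathcal N$ be the Gaussian law of $(g\cdot x^a)_a$ conditioned on $g\cdot x(0)\ge w$. In the cavity system, given the trajectories, the two tagged fields are independent with this law. All but $o(N)$ constraints are exchangeable. So Proposition~\ref{p-cav} gives
\[
\E[H(\Gamma)\mathcal P(f)\mathcal P(f')]=\E[H(\Gamma)\mathcal N(f)\mathcal N(f')]
\]
for bounded continuous $H$, and bounded continuous functions $f,f'$ of finitely many values of $Y=r-\RR K$. Thus $\E(\mathcal P(f)-\mathcal N(f))^2=0$, and $Y$ has law $\mathcal N$ under $\mathcal P$.

Next we show that collisions remain elastic. After hitting $\mu$ at speed $p$, the particle follows the dynamics without $\mu$ until it hits $\mu$ again. Along that dynamics, $r_\mu(t+u)-w=\xi\cdot x(t+u)+O(u^2)$. By Eqs.~\eqref{flux} and \eqref{V}, for each $\eta>0$ there is $\delta>0$ such that, with probability $1-O(\eta^2)$ uniformly in $N$, all collisions with $\mu$ satisfy
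\[
p\ge2\eta,\qquad|r_\mu(t+u)-w-pu|\le\eta u\quad(0\le u\le\delta).
\]
They are then at least $\delta$ apart, and these conditions define a closed set of paths. Apply the portmanteau theorem and the Borel--Cantelli lemma along $\eta=2^{-n}$. Under $\mathcal P$, the measure $dK$ is a finite sum of atoms $k_j$, with $r(t_j)=w$ and $\dot r(t_j^+)=k_j/2$. Since $r=Y+\RR K$, we also have $\dot r(t_j^-)=-k_j/2$. Together with $r\ge w$, this identifies the recoil process, one collision after another.

Finally, integrate Eq.~\eqref{eom} for copy $a$ and take the scalar product with $x^{a'}(s)$. The total stirring tends to zero, and $N_\mu/N\to1$ uniformly. With high probability $\sum_\mu K_\mu(T)^2$ and $\sum_\mu r_\mu(s)^4$ are $O(N)$. This gives the uniform integrability needed to pass to the limit, which is Eq.~\eqref{closure}.
\end{proof}

By Sec.~\ref{sec-uniq}, the DMFE have a solution, and the convergence in Theorem~\ref{th1} holds for the stirred billiard whenever $\lambda\to\infty$.

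\section{Separation of two copies}
\label{sec-two}

The mechanism is the following. Two copies at distance $\sigma$ reach an obstacle at times that differ by about $\sigma$. During this delay the white part of the noise changes the impulse by about $\sqrt\sigma$. A feedback of order $\sqrt\sigma$ makes any positive separation macroscopic in finite time.

\begin{proposition}\label{p-sep}
There are $c_0,t_0,\epsilon_0>0$, depending only on $\alpha$ and $w$, with the following property. Let $x^1,x^2$ be a self-consistent pair on $[0,t_0]$ with $|v^1(0)-v^2(0)|=\epsilon\in(0,\epsilon_0]$. Then
\begin{equation}\label{sep}
\sigma(t):=|x^1(t)-x^2(t)|\ge2c_0t^3,\qquad|x^1(t)-x^2(s)|\ge\epsilon(t+s)/4 .
\end{equation}
\end{proposition}

\begin{proof}
Each curve has the kernels of the unique solution, which we write as functions of one time. Choose $t_0$ so that $D\ge0.9$ on $[0,t_0]$. By Lemma~\ref{l-gle},
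\begin{equation}\label{sig}
\sigma(t)^2=\epsilon^2R(t)^2+\alpha\,\E\big(\RR K^1(t)-\RR K^2(t)\big)^2,\qquad \frac{\epsilon t}2\le\sigma(t)\le\epsilon t+O(t^{3/2}).
\end{equation}
The same lemma gives $|x^1(t)-x^2(s)|\ge|R(t)v^1(0)-R(s)v^2(0)|$, which proves the second claim.

\emph{A class of collisions.} Let $\mathcal G$ be the event that $\dot Y^1$ and $\dot Y^2$ stay in $[-3,-2]$ and have $2/5$-H\"older seminorms at most one. On $\mathcal G$, copy $a$ has at most one collision, at a time $\tau^a$. After it,
\[
\RR K^a(t)=-2R(t-\tau^a)\dot Y^a(\tau^a).
\]
Let $P^a_u$ be the Gaussian law conditioned on $Y^a(u)=w$ and $\dot Y^a(u)=-p$, for $p\in[2.4,2.6]$. All estimates are uniform in this $p$. By Rice's formula, a subset of $\mathcal G$ whose $P^a_u$-probability is bounded below occurs together with $\tau^a\in du$ with probability $\gtrsim du$.

The $v^a$ are $1/2$-H\"older and start within $\epsilon$ of each other. So $P_u^a(\mathcal G)\to1$ uniformly as $t_0,\epsilon_0\to0$. For $a'\ne a$, the vector $y=x^{a'}(u)-x^a(u)$ satisfies
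\[
y\cdot x^a(u)=-\tfrac12\sigma(u)^2,\qquad|y\cdot v^a(u)|\le\tfrac12\epsilon^2R(u)+O(\sqrt u)\,\sigma(u).
\]
Both are $o(\sigma(u))$ in the same limit. Hence, under $P^a_u$, the law of $(Y^{a'}(u)-w)/\sigma(u)$ is uniformly close to the standard Gaussian. In particular,
\begin{equation}\label{first}
\PP(\mathcal G,\ \tau^2\in du,\ K^1(u)=0)\gtrsim du .
\end{equation}

\emph{Fresh noise.} Let $H_u$ be the closed span of $x(0)$, the $v^a(0)$, and the $z^a(u')$ with $u'\le u$. It contains both curves up to time $u$. For $s>u$, Lemma~\ref{l-gle} and Eq.~\eqref{first} give
\begin{equation}\label{innov}
{\rm dist}(v^2(s),H_u)^2\ge\alpha\,\E\Big[\Big(\int_u^sD(s-u')\,dK^2(u')\Big)^2;\ K^1(u)=K^2(u)=0\Big]\gtrsim s-u .
\end{equation}

\emph{Feedback.} Let $t\ge\epsilon^2$ and $u\le t/2$. Write $\sigma=\sigma(u)$, so that $\sigma\lesssim t^{3/2}$. With $P^1_u$-probability at least $1/8$,
\[
Y^2(u)-w\in[\sigma,2\sigma],\qquad\dot Y^2(u)\in[-3,-2].
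\]
The predicted collision time $s=u+(Y^2(u)-w)/|\dot Y^2(u)|$ then lies in $[u+\sigma/3,u+\sigma]$, and $s\le3t/4$. Condition on the field on $H_u$. By Eq.~\eqref{innov}, $\dot Y^2(s)$ is Gaussian with variance $\gtrsim\sigma$. With conditional probability at least $1/2$,
\[
|R(t-s)\dot Y^2(s)-R(t-u)\dot Y^1(u)|\gtrsim t\sqrt\sigma .
\]
On $\mathcal G$ we have $|Y^2(s)-w|\le\sigma^{7/5}$, hence $|\tau^2-s|\le\sigma^{7/5}$. Replacing $s$ by $\tau^2$ changes the left side by at most $t\sigma^{14/25}+3\sigma^{7/5}$. This is $o(t\sqrt\sigma)$ as $t_0\to0$. For small $t_0$ and $\epsilon_0$, Eq.~\eqref{sig} therefore yields
\[
\sigma(t)^2\ge c\,t^2\int_0^{t/2}\sigma(u)\,du,\qquad\epsilon^2\le t\le t_0,
\]
with $c$ independent of $\epsilon$.

Let $A=\inf_{0<t\le t_0}\sigma(t)/t^3$, which is positive by Eq.~\eqref{sig}. For $t\le\epsilon^2$, that equation gives $\sigma(t)\ge t^3/2$. For $t\ge\epsilon^2$, we have just shown $\sigma(t)^2\ge cAt^6/64$. So $A\ge\min(1/2,\sqrt{cA/64})$, and hence $A\ge\min(1/2,c/64)$.
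\end{proof}

\section{Removing the stirring}
\label{sec-remove}

We now realise each stirring event as a collision with an obstacle that is touched only once (Sec.~\ref{sec-once}). We then show that these extra obstacles cannot be detected among the others (Sec.~\ref{sec-hide}). For Theorem~\ref{th1} we use one copy. For Theorem~\ref{th2} we use two copies, with $T=t_0$ and $\epsilon$ fixed.

In the first case, let $\mathcal A_\eta$ be the event that the scalar products and the empirical law are within $\eta$ of their limits, the latter in bounded-Lipschitz distance. In the second case, let it be the event $|x^1(t)-x^2(t)|\ge2c_0t^3-\eta$.

For two points $x^a(t)$ and $x^{a'}(s)$, put $\tau=|t-s|$ if $a=a'$, and $\tau=t+s$ otherwise. Let $\mathcal B$ be the event
\[
|x^a(t)-x^{a'}(s)|\ge c_1\tau\qquad\text{for all }a,a',t,s .
\]
If $c_1$ is small (depending on $\epsilon$ for two copies) and $\lambda\to\infty$, then $\mathcal A_\eta\cap\mathcal B$ has probability tending to one for the stirred billiard. For $\mathcal B$, use Lemma~\ref{l-reg} at small $\tau$, and Lemma~\ref{l-nondeg} and Eq.~\eqref{sep} elsewhere.

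Consequently, for each $\eta>0$ there is a \emph{fixed} $\lambda$ such that, for all fixed $\Lambda$ and $n_0$, the stirred billiard with $M-n_0$ constraints satisfies
\begin{equation}\label{fixed}
\liminf_{N\to\infty}\PP(\mathcal A_\eta\cap\mathcal B)\ge1-\eta .
\end{equation}
Otherwise a diagonal sequence with $\lambda\to\infty$ and $\lambda,\Lambda,n_0\le\log N$ would contradict the previous statement. We keep this $\lambda$ from now on.

\subsection{Obstacles that are touched once}
\label{sec-once}

To a stirring event $v\to v'=S_\xi\Theta v$ at the point $x$, associate the constraint
\begin{equation}\label{dust}
g=wx+|\xi|\,\frac{v'-v}{|v'-v|}.
\end{equation}
A collision with $g$ at $x$ turns $v$ into $v'$.

\begin{lemma}\label{l-dust}
Consider the event that $\mathcal B$ holds and that some constraint~\eqref{dust} is touched, by either copy, other than at its own stirring event. Its probability tends to zero as $N\to\infty$ and then $\Lambda\to\infty$.
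\end{lemma}

\begin{proof}
The mean number of stirring events is fixed, so it suffices to consider one, at a uniform time $t$. The symbols $o_P,O_P$ refer to $N\to\infty$ at fixed $\Lambda$. By stationarity and Lemma~\ref{l-reg}, in probability,
\begin{equation}\label{frozen}
b\cdot x\to\rho,\qquad|b_\perp|^2\to\lambda,\qquad\sup_{a,s}|b\cdot v^a(s)|\to0 .
\end{equation}

Choose the sign of $\xi$ so that $p=-\xi\cdot\Theta v=\xi\cdot v'>0$. Then
\[
g=wx+\kappa(\xi+e),\qquad e=\frac{|\xi|^2}{2p}(\Theta v-v),\qquad\kappa=\frac{|\xi|}{|\xi+e|}.
\]
The variable $\sqrt N\psi$ is asymptotically standard Gaussian, and $F'(\psi)\sim\sqrt N\varphi(\sqrt N\psi)$. The definition of $\Theta$ thus gives, in norm,
\[
e=\Lambda'b_\perp+o_P(1),\qquad\Lambda'=\frac\Lambda{2p\,\varphi(\sqrt N\psi)\,|b_\perp|}\ge\frac{\Lambda}{p\,|b_\perp|}.
\]
Since $\xi\cdot e=O_P(1)$, we have $\kappa=1+O_P(1/N)$. Also $\xi\cdot v=-p+o_P(1)$.

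Let $y$ be any other point of the trajectories, at time distance $\tau$ from $x$. Write $b_\perp\cdot y=b\cdot(y-x)+(b\cdot x)(1-x\cdot y)$. Using Eq.~\eqref{frozen} and $e\perp x$, we get, uniformly in $y$,
\begin{equation}\label{gap}
\kappa^{-1}(g\cdot y-w)=\xi\cdot y+(\rho\Lambda'-w)(1-x\cdot y)+o_P(1)\,\tau .
\end{equation}

Before its sign is chosen, and given $x$, the vector $\xi$ is independent of the past and of the other copy. Separately, it is independent of the future, because $v'$ is uniform given $\xi$, $x$ and the constraints. Eq.~\eqref{V} therefore applies on both sides of $t$.

For small $\delta$, with probability close to one uniformly in $\Lambda$, we thus have $t>\delta$ and $\xi\cdot y\ge p\tau/2$ for all $\tau\le\delta$. The same independence gives $\E\sup_y|\xi\cdot y|\lesssim1$. For $\tau\ge\delta$, the event $\mathcal B$ gives $1-x\cdot y\ge c_1^2\delta^2/2$. Taking $\Lambda$ large makes Eq.~\eqref{gap} positive in both ranges, with probability close to one.
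\end{proof}

\subsection{Hiding the extra obstacles}
\label{sec-hide}

Given trajectories $\omega$, choose a copy and a time uniformly, draw $\xi$, and form the constraint~\eqref{dust}. Discard it if either copy has touched it earlier. We compute the density $q(g|\omega)$ of the result with respect to $\nu$.

By the area formula, on constraints first touched by a given copy during $dt$, the measure $\nu$ equals $\rho|g\cdot v|\,dt$ times the Gaussian law of $g-wx\in x^\perp$. If $\Theta$ were the identity, our $g-wx$ would have twice the Gaussian density on $\{g\cdot v<0\}$. The kernel of $Q$ shows that $\Theta$ multiplies this by $(|v'-\Theta v|/|v'-v|)^{2-d}=\kappa^{3-N}$. Hence
\[
q(g|\omega)\le\frac{2\kappa^{3-N}}{T\rho\,|g\cdot v|}.
\]
At the stirring events this is $O_P(1)$, since $|g\cdot v|=p+o_P(1)$. We also discard $g$ if $q>B$, and keep the name $q$ for the truncated density. It depends only on $b$ and on $\omega$ before the first contact with $g$. So it is unchanged when $g$ is added to the system.

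To keep the number of constraints fixed, we also need idle ones. Let $q_0(g|\omega)$ be the density of $\nu$ conditioned on $g$ being untouched during $[0,T]$, replaced by zero if it exceeds $B$. With high probability, the untouched set has $\nu$-measure bounded below. Indeed, $b\cdot x^a(s)\ge\rho/2$ for all $s$ by Eq.~\eqref{frozen}, while $\E\sup_s|g\cdot x^a(s)|\le1+T$ for an independent Gaussian $g$. A fixed multiple of $b$ added to $g$ makes it untouched with probability at least $1/2$, and the Cameron--Martin formula gives the bound.

\begin{proof}[Proof of Theorems~\ref{th1} and~\ref{th2}]
Start with $M-n_0$ constraints, and draw the Poisson stirring times, $n$ in all. If $n>n_0$, declare failure. Otherwise go through these times in order, creating at each the constraint~\eqref{dust} and keeping it as a real obstacle. Then add $n_0-n$ independent constraints from $q_0\nu$. Declare failure if any constraint is discarded.

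On success, we obtain trajectories of a deterministic billiard with $M$ constraints. They coincide with the stirred trajectories unless a created obstacle is touched a second time. The extra constraints change the empirical law by $O(1/N)$. Choose $n_0$, then $\Lambda$, then $B$ large. By Eq.~\eqref{fixed} and Lemma~\ref{l-dust},
\begin{equation}\label{succ}
\liminf_{N\to\infty}\PP(\text{success},\ \mathcal A_{2\eta})\ge1-4\eta .
\end{equation}

Given $n$, the labelled stirring times and copies are independent and uniform. The added constraints therefore have the sub-probability density
\[
\prod_{i\le n}q(g_i|\omega)\prod_{n<i\le n_0}q_0(g_i|\omega)
\]
with respect to $\nu^{\otimes n_0}$, where $\omega$ denotes the trajectories of the complete deterministic system. Each chronological order accounts for one order of the first contacts.

Let $\PP_{\rm det}$ be the law of the billiard of Sec.~\ref{sec-model}. Let $W_n$ be the average of this product over all ordered $n_0$-tuples of distinct constraints not used in $b$. By exchangeability,
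\[
\PP(\text{success},\ \mathcal A_{2\eta}\,|\,n)=\E_{\rm det}[W_n;\mathcal A_{2\eta}].
\]

Expand $\E_{\rm det}W_n^2$ over pairs of tuples. A disjoint pair contributes the success probability of the same construction with $M-2n_0$ initial, $2n$ created and $2(n_0-n)$ idle constraints. This is at most one. Intersecting pairs form a fraction $O(1/N)$, and each contributes at most $B^{2n_0}$. Thus $\E_{\rm det}W_n^2\le1+o(1)$.

By Cauchy--Schwarz and Eq.~\eqref{succ},
\[
\liminf_{N\to\infty}\PP_{\rm det}(\mathcal A_{2\eta})\ge(1-4\eta)^2 .
\]
Since $\eta>0$ is arbitrarily small, both theorems follow.
\end{proof}

\section{Conclusions}

We have derived the DMFE of the hard perceptron from its deterministic dynamics, in annealed equilibrium and on finite time intervals. Linear response, which underlies the cavity method of Ref.~\cite{ABUZ}, holds here in law, although trajectories do not depend continuously on their initial data in the limit. Several questions remain.
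\begin{itemize}
\item Stationarity enters through the flux formula and the dissipation bound~\eqref{diss}. The quenched Gibbs ensemble and non-stationary initial conditions are not covered.
\item Lemma~\ref{l-kick} is not specific to the perceptron. The removal of the stirring, however, uses the frozen direction $b$. Hard spheres in Euclidean space would need a substitute for it.
\item We have not studied the long-time behaviour of $m$, and hence not the glass transition.
\item Theorem~\ref{th2} is a lower bound based on obstacles hit once. Repeated grazing collisions may separate the copies faster than $t^3$.
\end{itemize}

\end{document}
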